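# A Short Proof of the Size and Power of the Q Test for Overidentifying Restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of the two main theorems of Fan, Guo and Mei (2022), which establish the asymptotic distribution, size and power of their Q test with high-dimensional data and heteroskedasticity. The proof measures every error against the sum of the signal and the noise. On that scale the bias correction is negligible, so the projection direction only has to be bounded and need not converge. The argument uses fewer assumptions than the original and also identifies the exact order of the alternatives that the test detects.

JEL classification: C12, C26, C55

Keywords: overidentification test, quadratic form, Lasso, heteroskedasticity, local power.

## 1 Introduction

When a model has more instruments than endogenous variables, its exclusion restrictions can be tested. The tests of Sargan (1958) and Hansen (1982) were designed for fixed dimensions. Chao et al. (2014) allow many instruments, and Kolesár (2018) allows many covariates as well, provided there are fewer variables than observations.

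The Q test of Fan, Guo and Mei (2022, FGM hereafter) removes this last restriction for sparse models. It estimates a measure $Q$ of instrument invalidity by a bias-corrected Lasso, and adds a calibration term that keeps the variance from degenerating at $Q=0$. FGM justify the test through seven propositions and five lemmas. Much of that work shows that an estimated projection direction converges to its population counterpart, and then carries the error through a martingale central limit theorem and a variance calculation.

**Main Results.** We prove Theorems 1 and 2 of FGM for the same statistic. Let $\Delta=\sqrt nQ$, and let $\nu$ be the nonrandom asymptotic standard deviation of the calibration term. The whole argument is the pair of expansions

$$\sqrt n\widehat Q=\Delta+\nu G+o_p(\Delta+\nu),\qquad \sqrt{\widehat V}=\nu+o_p(\Delta+\nu),$$

where $G$ is a standardized sum of independent variables. Errors of this size are harmless. If $\Delta/\nu$ stays bounded they are small relative to the noise, and if it diverges they are small relative to the signal. Hölder's inequality puts the entire bias correction into these error terms.

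The printed statement of FGM needs two clarifications. Its variance formula omits a factor of 4, and its Lasso penalties need the upper bounds that FGM's proofs use. Remarks 1 and 2 explain why the statement would be false without them.

**Our Contributions.** First, we eliminate the convergence of the projection direction, the martingale limit theorem and the concentration of weighted fourth-order sample moments. Beyond elementary probability, we quote only Bernstein's inequality, Lyapunov's central limit theorem and the minimax theorem. Second, we show in a few lines that the program defining the projection direction is feasible for all loading vectors at once. This matters because the loading is estimated from the same sample. Third, we drop the $\ell_q$ sparsity of the precision matrix and all but one of the growth conditions on the dimensions. We also show that the test is consistent exactly when $\Delta^3\log\log(np)\to\infty$.

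**Other Related Literature.** We know of no other proof of these theorems. The closest work is the revised paper of Fan, Guo and Mei (2023), which studies a different test. It combines a maximum statistic with an uncalibrated quadratic statistic, following the power enhancement principle of Fan, Liao and Yao (2015). The observation that the uncalibrated statistic vanishes under the null is thus due to FGM. Their revision estimates a sparse precision matrix by the method of Cai et al. (2011). Bias correction and variance enlargement for quadratic forms were developed by Guo et al. (2019), Cai and Guo (2020) and Guo et al. (2021).

Our tools are borrowed. The Lasso bound is the argument of Bickel et al. (2009). Lemma A1 is an inequality of a known type (compare Vershynin, 2018, Chapter 9). We prove it by Maurey's sampling method (Pisier, 1981), in the spirit of the transfer principles of Rudelson and Zhou (2013) and Oliveira (2013). The use of duality in Lemma A3 resembles proofs of the $\ell_1$-quotient property in compressed sensing (see Krahmer et al., 2018). The rate for $\widehat\beta_R$ and the consistency of the calibration weight correspond to Propositions B3 and B7 of FGM, and we prove both again.

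**Notations.** Limits are taken as $n\to\infty$ with $p=p(n)\to\infty$, and the data distribution may depend on $n$. We write $x\lesssim y$ if $x$ is at most a fixed nonrandom multiple of $y$ for large $n$, and $x\asymp y$ if also $y\lesssim x$. The abbreviation w.p.a.1 means with probability approaching one. The unit $\ell_1$ ball of $\mathbb R^p$ is $B_1$, and $\|x\|_0$ counts nonzero entries. On $\mathbb R^n$ we use the norm $|x|_n=\|x\|_2/\sqrt n$ and the entrywise product $\circ$. For a symmetric matrix, $\|\cdot\|_1$ is the largest absolute row sum. The sub-Gaussian norm is $\|U\|_{\psi_2}=\inf\{t>0:\mathbb E\exp(U^2/t^2)\le2\}$ for a scalar and $\sup_{\|v\|_2=1}\|v^\top U\|_{\psi_2}$ for a vector.

Section 2 recalls the test, Section 3 states the theorems, and Section 4 concludes. The Appendix contains the complete proof.

## 2 Methodology

The model and the procedure in this section are those of FGM.

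### 2.1 The Model and Problem Formulation

We observe $n$ independent rows of

$$Y=D\beta+X\varphi+Z\pi+e,\qquad D=X\psi+Z\gamma+\varepsilon_2,$$

with one endogenous variable $D$, $p_x$ covariates $X$ and $p_z$ instruments $Z$. The null hypothesis is $\pi=0$. Let $W=[X,Z]$ have rows $W_i^\top$ and $p=p_x+p_z$ columns. The reduced form is

$$Y=W\theta_1+\varepsilon_1,\qquad D=W\theta_2+\varepsilon_2,\qquad \theta_1=\binom{\Psi}{\Gamma},\quad \theta_2=\binom{\psi}{\gamma},$$

where $\Psi=\psi\beta+\varphi$, $\Gamma=\gamma\beta+\pi$ and $\varepsilon_1=\varepsilon_2\beta+e$. Each of $\varphi,\psi,\pi,\gamma,\Psi,\Gamma$ has at most $s$ nonzero entries. Define

$$\beta_R=\frac{\Gamma^\top\gamma}{\|\gamma\|_2^2},\qquad \widetilde\pi=\Gamma-\beta_R\gamma,\qquad \widetilde e=\varepsilon_1-\beta_R\varepsilon_2,\qquad Q=\|\widetilde\pi\|_2^2,\qquad \Delta=\sqrt nQ.$$

The vector $\widetilde\pi$ is the part of $\pi$ orthogonal to $\gamma$. Hence $Q=\|\pi\|_2^2(1-R^2)$, where $R$ is the cosine of the angle between $\pi$ and $\gamma$, and $R=0$ if $\pi=0$. Our $\Delta$ is the sequence that FGM call $\Delta_n$.

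Put $\Sigma=\mathbb EW_iW_i^\top$, $\Omega=\Sigma^{-1}$ and $\widehat\Sigma=W^\top W/n$. Let $\sigma_{i1}^2$, $\sigma_{i2}^2$ and $\sigma_{i12}$ be the variances and covariance of $\varepsilon_{i1},\varepsilon_{i2}$ given $W_i$.

### 2.2 Estimation of $\beta_R$

The same construction is applied to three responses: $y_1=Y$, $y_2=D$ and, once $\widehat\beta_R$ is available, $y_3=Y-D\widehat\beta_R$. The Lasso estimate and its score are

$$\widehat\theta_\ell\in\arg\min_\theta\ |y_\ell-W\theta|_n^2+\lambda_\ell\|\theta\|_1,\qquad g_\ell=\frac1nW^\top(y_\ell-W\widehat\theta_\ell).\tag{1}$$

The last $p_z$ coordinates of $\widehat\theta_1,\widehat\theta_2,\widehat\theta_3$ are called $\widehat\Gamma,\widehat\gamma,\widehat\pi$. The loading $\widehat\xi_\ell$ is $\widehat\theta_\ell$ with its first $p_x$ coordinates set to zero, and the projection direction is

$$\widehat u_\ell\in\arg\min\big\{\|u\|_1:\ \|\widehat\Sigma u-\widehat\xi_\ell\|_\infty\le\mu_\ell\|\widehat\xi_\ell\|_2\big\}.\tag{2}$$

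The estimator of $\beta_R$ is

$$\widehat\beta_R=\frac{\widehat\Gamma^\top\widehat\gamma+\widehat u_1^\top g_2+\widehat u_2^\top g_1}{\|\widehat\gamma\|_2^2+2\widehat u_2^\top g_2}\tag{3}$$

if the denominator is positive, and zero otherwise.

### 2.3 The Q Test

Fix $\tau_0>0$ and a nonrandom $\eta\in\{-1,1\}^n$ with $\lceil n/2\rceil$ positive entries. Let $L=\log\log(np)$ and $\widehat e=y_3-W\widehat\theta_3$, and set

$$\widehat Q^0=\|\widehat\pi\|_2^2+2\widehat u_3^\top g_3,\qquad \tau_n=\frac{\tau_0}{1+L\sqrt n\max\{\widehat Q^0,0\}},$$

$$\widehat Q=\widehat Q^0+\frac{2\sqrt{\tau_n}}n\,\eta^\top\widehat e,\qquad \widehat V=\frac4n\sum_{i=1}^n\big(W_i^\top\widehat u_3+\sqrt{\tau_n}\,\eta_i\big)^2\widehat e_i^{\,2}.$$

For $\alpha\in(0,1)$ the test is $\mathcal Q_n(\alpha)=\mathbf 1\{\sqrt n\widehat Q>z_\alpha\sqrt{\widehat V}\}$. Here $z_\alpha=\Phi^{-1}(1-\alpha)$, and $\Phi$ is the standard normal distribution function.

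## 3 Theoretical Justifications of the Q Test

Write

$$\lambda_0=\sqrt{\frac{\log p}n},\qquad b=3+|\beta|+\frac{2\|\pi\|_2}{\|\gamma\|_2}.$$

Below, $K,c_0,\sigma_{\min},\sigma_{\max},\rho_0$ are positive constants.

**Assumption 1.** The $W_i$ are identically distributed, $\|W_i\|_{\psi_2}\le K$, and $\lambda_{\min}(\Sigma)\ge c_0$.

**Assumption 2.** The errors $e_i$ and $\varepsilon_{i2}$ have sub-Gaussian norms at most $K$ and have mean zero given $W_i$. Moreover $\sigma_{i1},\sigma_{i2}\in[\sigma_{\min},\sigma_{\max}]$, and $|\sigma_{i12}|\le\rho_0\sigma_{i1}\sigma_{i2}$ with $\rho_0<1$.

**Assumption 3.** $\|\Omega\|_1\le m_\omega$, where $m_\omega\ge1$ may grow with $n$.

**Assumption 4.** (i) $r:=m_\omega^2s\log p/\sqrt n=o(1/L)$. (ii) $\|\gamma\|_2^2\gtrsim n^{-1/2}$.

**Assumption 5.** For a sufficiently large constant $C$: (i) each of $\lambda_1$, $\lambda_2$ and $\lambda_3/b$ is at least $C\lambda_0$ and is $O(\lambda_0)$; (ii) each $\mu_\ell$ is at least $C\lambda_0$.

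These conditions follow from Assumptions 1–5 of FGM, read as in Remark 2. We do not need their conditional moment bound, their $\ell_q$ bound on $\Omega$, the last two terms of their Assumption 4(i), or their Assumption 4(ii).

Let $\sigma_i^2=\mathbb E(\widetilde e_i^{\,2}\mid W_i)$, $\sigma^2=n^{-1}\sum_i\mathbb E\widetilde e_i^{\,2}$ and $u^*=\Omega(0_{p_x}^\top,\widetilde\pi^\top)^\top$. Define

$$\tau^*=\frac{\tau_0}{1+L\Delta},\qquad \nu=2\sigma\sqrt{\tau^*},\qquad V=\frac4n\sum_{i=1}^n\big(W_i^\top u^*+\sqrt{\tau^*}\,\eta_i\big)^2\sigma_i^2.\tag{4}$$

**Theorem 1.** *Let Assumptions 1–5 hold, and let $|R|\le r_0$ for a constant $r_0<1$. Then for every $z\in\mathbb R$,*

$$\Pr\Big\{\sqrt n\widehat Q\le z\sqrt{\widehat V}\Big\}-\Phi\Big(z-\frac\Delta\nu\Big)\to0.\tag{5}$$

*The same holds with $\sqrt{V^*}$ in place of $\nu$, for any nonrandom $V^*$ with $V/V^*\xrightarrow{p}1$. In particular, $\Pr\{\mathcal Q_n(\alpha)=1\}\to\alpha$ when $\pi=0$.*

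The last two sentences are Theorem 1 of FGM, without the requirement that $\Delta$ converge. The next result contains their Theorem 2.

**Theorem 2.** *Under the conditions of Theorem 1, $\Pr\{\mathcal Q_n(\alpha)=1\}\to1$ if and only if $L\Delta^3\to\infty$. In particular, the power tends to one whenever $\Delta$ has a limit in $(0,\infty]$.*

**Remark 1.** Display (27) of FGM prints $V$ without the factor 4, although their estimator (22) and their leading term (B15) require it. The omission doubles the shift $\Delta/\sqrt{V^*}$. This has no effect under the null or when $L\Delta^3\to\infty$, so in those cases we also obtain the statement as printed. When $L\Delta^3\asymp1$, display (A7) shows that the shift stays away from zero and infinity, and the factor is necessary.

**Remark 2.** Assumption 5(i) of FGM displays only lower bounds on the penalties. Their Propositions B1, B4 and B5 use the matching upper bounds, which we have made explicit. Some upper bound is indispensable. If $\lambda_3$ is so large that $\widehat\theta_3=0$, the studentized statistic is $\eta^\top y_3/\|y_3\|_2$. For identically distributed observations and even $n$, exchanging the two halves of the sample reverses its sign. Its power at any level below $1/2$ is then at most $1/2$, whatever $\pi$ is.

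**Comparison to the Existing Proof.** FGM keep $2u^{*\top}W^\top\widetilde e/n$ in the leading term of $\widehat Q-Q$, so they must show that $\widehat u_3$ is close to $u^*$. We never compare the two. The table shows what this changes.

| Step | FGM | This paper |
|---|---|---|
| Projection direction | Convergence in $\ell_\infty$ and $\ell_1$ (Lemma B2) | A bound on its $\ell_1$ norm |
| Bias correction | Term-by-term expansion (Proposition B5) | Hölder's inequality, in (A10) |
| Normal limit | Martingale limit theorem with random weights | Lyapunov's theorem with weights $\pm1$ |
| Variance estimator | Proposition B6 and Lemmas B3–B5 | Triangle, Markov and Chebyshev inequalities |

For the feasibility of (2), FGM cite Cai and Guo (2017), where the loading is a fixed vector. The loadings in (2) depend on the data, and Lemma A3 supplies the uniform statement that covers them.

## 4 Conclusion

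The limit theory of the Q test follows from a crude error bound for the uncalibrated estimator and a central limit theorem for the calibration term. The bias correction plays no part in the limit. Indeed, Assumption 5 permits $\mu_\ell=1$, which gives $\widehat u_\ell=0$, so the test built from uncorrected Lasso estimates has the same asymptotic size and power. Our results do not compare the two versions in finite samples.

# Appendix

## A Proofs

Section A.1 states two propositions, and A.2 deduces the theorems from them. The propositions are proved in A.3 and their three supporting lemmas in A.4. Throughout, the conditions of Theorem 1 hold and $n$ is large. We may assume $c_0\le1$.

### A.1 Preliminary Propositions

We first record some consequences of the assumptions. Comparing second moments in $\beta\varepsilon_{i2}=\varepsilon_{i1}-e_i$ gives $|\beta|\lesssim1$, so $\|\varepsilon_{i1}\|_{\psi_2}\lesssim1$. In $\sigma_i^2=\sigma_{i1}^2+\beta_R^2\sigma_{i2}^2-2\beta_R\sigma_{i12}$, the last term is in absolute value at most $\rho_0$ times the sum of the first two. Also $\|\pi\|_2^2/\|\gamma\|_2^2\lesssim\Delta$, by $|R|\le r_0$ and Assumption 4(ii). Therefore

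$$\sigma_i\asymp\sigma\asymp1+|\beta_R|\le1+\frac{\|\Gamma\|_2}{\|\gamma\|_2}\le b\lesssim\sqrt{1+\Delta},\qquad \mathbb E\widetilde e_i^{\,4}\lesssim\sigma^4.\tag{A1}$$

We use two scales,

$$a=\Delta+1/L,\qquad h=\Delta+\nu.$$

The first is the accuracy needed to control $\tau_n$, and the second is the accuracy needed for the theorems. They satisfy

$$\Delta\le a,\qquad b^2r=o(a),\qquad a+b\sqrt{\tau^*}\lesssim h.\tag{A2}$$

The middle relation holds because $b^2/L\lesssim(1+\Delta)/L\le a$ and $rL\to0$. For the last, if $\Delta>1$ then both terms on the left are $O(\Delta)$. If $\Delta\le1$, then $b\lesssim1$ and $1/L\lesssim\tau^*\lesssim\sqrt{\tau^*}\lesssim\nu$.

Let $\theta_3=\theta_1-\widehat\beta_R\theta_2$. Then $\|\theta_3\|_0\le4s$ and $y_3=W\theta_3+(\varepsilon_1-\widehat\beta_R\varepsilon_2)$.

**Proposition A1.** *W.p.a.1 the three programs (2) are feasible, and*

$$|\widehat\beta_R-\beta_R|+\sqrt{\log p}\,\|\widehat\theta_3-\theta_3\|_1\lesssim b\sqrt r,\tag{A3}$$

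$$\sqrt{\log p}\,\|\widehat u_3\|_1\lesssim\sqrt{ra},\tag{A4}$$

$$|\sqrt n\widehat Q^0-\Delta|\lesssim b\sqrt{ra}=o(a).\tag{A5}$$

**Proposition A2.** *The variable $G=\eta^\top\widetilde e/(\sigma\sqrt n)$ converges in distribution to $N(0,1)$, and*

$$\sqrt n\widehat Q=\Delta+\nu G+o_p(h),\qquad \sqrt{\widehat V}=\nu+o_p(h),\qquad \sqrt V=\nu+o_p(h).\tag{A6}$$

### A.2 Proofs of Theorems in Section 3

#### A.2.1 Proof of Theorem 1

Every subsequence has a further subsequence along which $\nu/h$ converges to some $t\in[0,1]$, and it suffices to argue along the latter. Then $\Delta/h\to1-t$, and (A6) gives

$$\frac{\sqrt n\widehat Q-z\sqrt{\widehat V}}h=1-t+t(G-z)+o_p(1).$$

The probability that this is nonpositive tends to $\Phi(z-(1-t)/t)$. This includes $t=0$, where the variable tends to $1$ and the limit is $\Phi(-\infty)=0$. Since $\Delta/\nu\to(1-t)/t$, we obtain (5).

By (A6), $\sqrt V/h\xrightarrow{p}t$. If $V/V^*\xrightarrow{p}1$, then $\sqrt{V^*}/h\to t$, so $\Delta/\sqrt{V^*}$ also tends to $(1-t)/t$. This proves the second claim. For the size, take $\Delta=0$ and $z=z_\alpha$ in (5). ∎

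#### A.2.2 Proof of Theorem 2

By (5), the power tends to one if and only if

$$\Big(\frac\Delta\nu\Big)^2=\frac{\Delta^2+L\Delta^3}{4\tau_0\sigma^2}\tag{A7}$$

diverges. When $\Delta\le1$, (A1) gives $\sigma\asymp1$, so (A7) has the order of $\Delta^2+L\Delta^3$. When $\Delta>1$, it gives $\sigma^2\lesssim\Delta$, so both (A7) and $L\Delta^3$ are at least of order $L$. Since $L\to\infty$, (A7) diverges exactly when $L\Delta^3$ does. ∎

### A.3 Proofs of Preliminary Propositions

#### A.3.1 Proof of Proposition A1

The proof is deterministic on the event of the first lemma. We use the norm $\|x\|_*=\|x\|_2+\|x\|_1/\sqrt s$, which is at most $3\|x\|_2$ when $\|x\|_0\le4s$.

**Lemma A1.** *There is a constant $C_\kappa$, depending only on the constants in Assumptions 1 and 2, such that with $\kappa=C_\kappa\lambda_0$ the following event $\mathcal E$ holds w.p.a.1:*

$$\|W^\top x\|_\infty\le n\kappa\quad\text{for }x=\varepsilon_1,\ \varepsilon_2,\ \eta,\tag{A8}$$

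$$|v^\top(\widehat\Sigma-\Sigma)w|\le\kappa\max\{\|v\|_2,\|w\|_2,\kappa\}\quad\text{for all }v,w\in B_1.\tag{A9}$$

**Lemma A2.** *On $\mathcal E$, if $\lambda_\ell\ge4\|W^\top(y_\ell-W\theta_\ell)\|_\infty/n$, then $\|\widehat\theta_\ell-\theta_\ell\|_*\lesssim\sqrt s\,\lambda_\ell$.*

**Lemma A3.** *On $\mathcal E$, if $\mu\ge2\kappa/c_0$, then for every $\xi\in\mathbb R^p$ there is a vector $u$ with $\|u\|_1\le2\|\Omega\xi\|_1$ and $\|\widehat\Sigma u-\xi\|_\infty\le\mu\|\xi\|_2$.*

Work on $\mathcal E$, with $C\ge8C_\kappa/c_0$ in Assumption 5. By Lemma A3 the programs (2) are feasible and $\|\widehat u_j\|_1\le2m_\omega\|\widehat\xi_j\|_1$. The first-order conditions of (1) give $\|g_\ell\|_\infty\le\lambda_\ell/2$. Thus every bias correction obeys

$$|\widehat u_j^\top g_\ell|\le\|\widehat u_j\|_1\|g_\ell\|_\infty\le m_\omega\sqrt s\,\lambda_\ell\|\widehat\xi_j\|_*.\tag{A10}$$

Put $\delta=m_\omega\sqrt s\,\lambda_0=n^{-1/4}\sqrt r$. By Assumption 4, $\delta/\|\gamma\|_2\lesssim\sqrt r\to0$.

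**Step I. The first two regressions.** Lemma A2 and (A8) give $\|\widehat\Gamma-\Gamma\|_*+\|\widehat\gamma-\gamma\|_*\lesssim\delta$. Hence $\|\widehat\gamma\|_*\lesssim\|\gamma\|_2$ and, by (A1), $\|\widehat\Gamma\|_*\lesssim b\|\gamma\|_2$. Applying Cauchy–Schwarz to the plug-in terms of (3) and (A10) to the corrections, we get

$$\widehat\beta_R=\frac{\Gamma^\top\gamma+O(b\delta\|\gamma\|_2)}{\|\gamma\|_2^2+O(\delta\|\gamma\|_2)}=\beta_R+O\Big(\frac{b\delta}{\|\gamma\|_2}\Big),\tag{A11}$$

where the denominator is positive and we used $|\beta_R|\le b$. In particular, $|\widehat\beta_R-\beta_R|\lesssim b\sqrt r$ and $1+|\widehat\beta_R|\le2b$.

**Step II. The third regression.** By (A8), $\|W^\top(\varepsilon_1-\widehat\beta_R\varepsilon_2)\|_\infty/n\le2b\kappa\le\lambda_3/4$. Lemma A2 therefore gives $\|\widehat\theta_3-\theta_3\|_*\lesssim b\sqrt s\,\lambda_0$. It follows that $\sqrt{\log p}\,\|\widehat\theta_3-\theta_3\|_1\lesssim br$, which completes (A3).

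The last $p_z$ coordinates of $\theta_3$ are $\widetilde\pi-(\widehat\beta_R-\beta_R)\gamma$. So (A11) and then (A2) give

$$\|\widehat\pi-\widetilde\pi\|_*\lesssim b\delta,\qquad \|\widehat\pi\|_*+\|\widetilde\pi\|_*\lesssim\sqrt Q+b\delta=n^{-1/4}\big(\sqrt\Delta+b\sqrt r\big)\lesssim n^{-1/4}\sqrt a.$$

Now (A4) follows from $\|\widehat u_3\|_1\le2m_\omega\sqrt s\,\|\widehat\pi\|_*$. Finally, by (A10),

$$|\widehat Q^0-Q|\le\|\widehat\pi-\widetilde\pi\|_2\|\widehat\pi+\widetilde\pi\|_2+2|\widehat u_3^\top g_3|\lesssim b\delta\,n^{-1/4}\sqrt a=\frac{b\sqrt{ra}}{\sqrt n}.$$

This is (A5), since $b^2r=o(a)$. ∎

#### A.3.2 Proof of Proposition A2

**Step I. The calibration weight.** Taking the positive part cannot move $\sqrt n\widehat Q^0$ farther from $\Delta\ge0$. Hence (A5) gives

$$\frac{\tau^*}{\tau_n}=\frac{1/L+\sqrt n\max\{\widehat Q^0,0\}}{a}\xrightarrow{p}1.$$

**Step II. The numerator.** The variables $\eta_i\widetilde e_i/\sigma$ are independent and centered, with average variance one. Their fourth moments are bounded by (A1). Lyapunov's theorem gives $G\xrightarrow{d}N(0,1)$. Next,

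$$\widehat e-\widetilde e=-(\widehat\beta_R-\beta_R)\varepsilon_2-W(\widehat\theta_3-\theta_3).\tag{A12}$$

We have $\eta^\top\varepsilon_2=O_p(\sqrt n)$ by Chebyshev's inequality and $\|W^\top\eta\|_\infty=O_p(\sqrt{n\log p})$ by (A8). Thus (A3) yields $\eta^\top(\widehat e-\widetilde e)/\sqrt n=o_p(b)$. Together with (A5), Step I and (A2), this gives

$$\sqrt n\widehat Q=\Delta+o_p(a)+2\sqrt{\tau_n}\big(\sigma G+o_p(b)\big)=\Delta+\nu G+o_p(h).$$

**Step III. The two variances.** Let $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_n)^\top$. Both $|\widetilde e|_n^2/\sigma^2$ and $|\boldsymbol\sigma|_n^2/\sigma^2$ have mean one and variance $O(1/n)$ by (A1), so both tend to one in probability.

Set $F_i=|\varepsilon_{i1}|+|\varepsilon_{i2}|+\|W_i\|_\infty/\sqrt{\log p}$. Integrating the bound $\Pr(\|W_i\|_\infty>t)\le\min\{1,2p\exp(-t^2/K^2)\}$ gives $\mathbb E\|W_i\|_\infty^4\lesssim(\log p)^2$. Hence $\mathbb EF_i^4\lesssim1$, and $|F|_n$ and $|F\circ F|_n$ are $O_p(1)$ by Markov's inequality. From (A12), (A3) and (A4), w.p.a.1 we have for all $i$

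$$|\widehat e_i-\widetilde e_i|\lesssim b\sqrt r\,F_i,\qquad |\widehat e_i|\lesssim bF_i,\qquad |W_i^\top\widehat u_3|\lesssim\sqrt{ra}\,F_i.$$

The first bound gives $|\widehat e|_n=\sigma+o_p(b)$. Since $\eta_i^2=1$, the other two and the triangle inequality give

$$\Big|\sqrt{\widehat V}-2\sqrt{\tau_n}\,|\widehat e|_n\Big|\le2\,|(W\widehat u_3)\circ\widehat e|_n\lesssim b\sqrt{ra}\,|F\circ F|_n=o_p(a).$$

Likewise, $\sqrt{\log p}\,\|u^*\|_1\le m_\omega\sqrt{2sQ\log p}\le\sqrt{2ra}$ and $\sigma_i\lesssim b$, so

$$\Big|\sqrt V-2\sqrt{\tau^*}\,|\boldsymbol\sigma|_n\Big|\le2\,|(Wu^*)\circ\boldsymbol\sigma|_n\lesssim b\sqrt{ra}\,|F|_n=o_p(a).$$

Thus $\sqrt{\widehat V}$ and $\sqrt V$ both equal $\nu+o_p(a+b\sqrt{\tau^*})$, which is $\nu+o_p(h)$ by (A2). ∎

**Remark A1.** FGM also discuss other calibrations, and Theorem 1 extends to the following two.

First, suppose $\tau_n/\tau^*\xrightarrow{p}1$ for some bounded nonrandom $\tau^*$ with $r=o(\sqrt{\max\{1,\Delta\}\tau^*})$, as their Assumption B1(ii) implies. Then Step I is unnecessary, and (A2) holds with $a=h$. Nothing else about $a$ was used.

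Second, suppose the signs $\eta$ are chosen using $W$ and independent randomization, as in their Section 4.1, and satisfy $\|W^\top\eta\|_\infty=O_p(\sqrt{n\log p})$. Then apply the Lyapunov and Chebyshev arguments of Step II conditionally on $(W,\eta)$. The conditional variance of $G$ is $|\boldsymbol\sigma|_n^2/\sigma^2\xrightarrow{p}1$, and the sum of the conditional fourth moments of its terms has mean $O(1/n)$.

### A.4 Proofs of Technical Lemmas

#### A.4.1 Proof of Lemma A1

We use Bernstein's inequality for products of sub-Gaussian variables (Vershynin, 2018, Lemma 2.7.7 and Theorem 2.8.1). Let $(U_i,U_i')$ be independent pairs with $\|U_i\|_{\psi_2}\le A$ and $\|U_i'\|_{\psi_2}\le A'$. For an absolute constant $C_B$ and each $t>0$, with probability at least $1-2\exp(-t)$,

$$\Big|\frac1n\sum_{i=1}^n\big(U_iU_i'-\mathbb EU_iU_i'\big)\Big|\le C_BAA'\Big(\sqrt{\frac tn}+\frac tn\Big).\tag{A13}$$

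For (A8), take $t=2\log p=o(n)$ and a union bound over the $3p$ coordinates. The means vanish for $\varepsilon_1$ and $\varepsilon_2$. For $\eta$ they are $n^{-1}\mathbb EW_{1j}\sum_i\eta_i=O(1/n)$.

For (A9), let $\mathcal A_1$ consist of zero and the $2p$ signed coordinate vectors. Let $\mathcal A_k$ be the set of averages of $k$ elements of $\mathcal A_1$, with repetition allowed, so that $|\mathcal A_k|\le(2p+1)^k$. Apply (A13) with $t=3k\log(2p+1)$ to $(x^\top W_i,y^\top W_i)$ for every pair $x,y\in\mathcal A_k$. Outside an event of probability at most $\sum_{k\ge1}2(2p+1)^{-k}=1/p$,

$$|x^\top(\widehat\Sigma-\Sigma)y|\le C_1\|x\|_2\|y\|_2\big(\sqrt k\,\lambda_0+k\lambda_0^2\big)\quad\text{for all }k\ge1\text{ and }x,y\in\mathcal A_k,\tag{A14}$$

where $C_1$ depends only on $K$.

Fix a sample satisfying (A14), and take $v,w\in B_1$, not both zero. Put $d=\max\{\|v\|_2,\|w\|_2\}\le1$ and $k=\lceil d^{-2}\rceil\le2d^{-2}$. Since $B_1$ is the convex hull of $\mathcal A_1$, the vector $v$ is the mean of a distribution on $\mathcal A_1$. The average $x\in\mathcal A_k$ of $k$ independent draws from it has

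$$\mathbb Ex=v,\qquad \mathbb E\|x\|_2^2\le\|v\|_2^2+1/k\le2d^2,$$

where the expectations are over the draws only. Construct $y$ from $w$ in the same way, independently of $x$. Averaging (A14) gives

$$|v^\top(\widehat\Sigma-\Sigma)w|\le2C_1d^2\big(\sqrt k\,\lambda_0+k\lambda_0^2\big)\le4C_1\big(d\lambda_0+\lambda_0^2\big).$$

This implies (A9) once $C_\kappa\ge\max\{1,8C_1\}$. ∎

#### A.4.2 Proof of Lemma A2

Let $x=\widehat\theta_\ell-\theta_\ell$, and let $S$ be the support of $\theta_\ell$, so that $|S|\le4s$. Comparing the objective (1) at $\widehat\theta_\ell$ and at $\theta_\ell$ gives

$$0\le x^\top\widehat\Sigma x\le\frac{\lambda_\ell}2\|x\|_1+\lambda_\ell\big(\|x_S\|_1-\|x_{S^c}\|_1\big)\le4\lambda_\ell\sqrt s\,\|x\|_2-\frac{\lambda_\ell}2\|x\|_1.$$

Hence $\|x\|_1\le8\sqrt s\,\|x\|_2$. Since $s\kappa\lesssim r\to0$, (A9) gives

$$x^\top\widehat\Sigma x\ge c_0\|x\|_2^2-\kappa\|x\|_1^2\ge\frac{c_0}2\|x\|_2^2.$$

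Combining the two displays yields $\|x\|_2\le8\sqrt s\,\lambda_\ell/c_0$, and $\|x\|_*\le9\|x\|_2$. ∎

#### A.4.3 Proof of Lemma A3

The case $\xi=0$ is trivial. Otherwise, rescale $\xi$ so that $w=\Omega\xi$ has $\|w\|_1=1$. Von Neumann's minimax theorem states that the minimum and maximum can be interchanged for a function that is affine in each argument on a product of two polytopes. Thus

$$\min_{u\in2B_1}\|\xi-\widehat\Sigma u\|_\infty=\max_{v\in B_1}\ \min_{u\in2B_1}v^\top(\xi-\widehat\Sigma u),$$

and we may let $u$ depend on $v$.

If $\|v\|_2\le\mu$, take $u=0$. Then $v^\top\xi\le\mu\|\xi\|_2$.

Otherwise $\|v\|_2>2\kappa/c_0\ge\kappa$, and we take $u=w+v$. By (A9),

$$\begin{aligned}v^\top(\xi-\widehat\Sigma u)&=v^\top(\Sigma-\widehat\Sigma)w+v^\top(\Sigma-\widehat\Sigma)v-v^\top\Sigma v\\&\le\kappa\|w\|_2+2\kappa\|v\|_2-c_0\|v\|_2^2\\&\le\kappa\|w\|_2\le\frac\kappa{c_0}\|\xi\|_2\le\mu\|\xi\|_2.\end{aligned}$$

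In both cases the inner minimum is at most $\mu\|\xi\|_2$, as required. ∎
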